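\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\rx}{\mathsf{Rx}}
\newcommand{\ravg}{r_{\mathrm{avg}}}
\newcommand{\minrank}{\mathrm{minrk}_q}

\title{Locality in Index Coding by Counting:\\ Directed Cycles and Scalar Codes of Length $N-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\boldmath
The \emph{locality} of an index code is the largest number of codeword symbols that a receiver reads per symbol of its message. Natarajan, Dau, Krishnan and Lalitha showed that on a directed cycle with $N\geq 3$ receivers, the optimal rate of linear codes with locality at most $r$, $r\geq 1$, is $\max\{N-1,\,N(N-1-r)/(N-2)\}$. They also found the optimal locality of scalar linear codes for problems of min-rank $N-1$. We give short, self-contained proofs of both results. Each converse consists of a pigeonhole bound and a count of queries, and neither uses linear algebra. The two results therefore hold for all zero-error codes with fixed query sets, linear or not.
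\end{abstract}

\section{Introduction} \label{sec:introduction}

In index coding~\cite{BK,BBJK}, one broadcast serves $N$ receivers, each of which wants one message and already knows some of the others. Coding across messages shortens the broadcast, but it may force a receiver to read many more symbols than it wants. \emph{Locally decodable index codes} limit this cost, and the basic question is how much \emph{broadcast rate} must be given up for a prescribed \emph{locality}.

Haviv and Langberg~\cite{HL} studied such codes on random graphs. Natarajan, Krishnan and Lalitha~\cite{NKL} formulated the rate-locality trade-off, and used information inequalities to determine it among all codes for the directed $3$-cycle. Natarajan, Dau, Krishnan and Lalitha~\cite{NDKL} then proved two main results: the trade-off of vector linear codes for every directed cycle of length $N\geq 3$~\cite[Sec.~IV]{NDKL}, and the optimal locality of scalar linear codes when the min-rank is $N-1$~\cite[Thm.~3]{NDKL}. The first converse rests on a normal form for the encoder matrix, and the second on null vectors of fitting matrices and min-ranks of subgraphs. The extended version~\cite[Thms.~4 and~6]{NKLD} also derives both results from structural properties of linear codes, and gives the full non-linear trade-off for the $3$-cycle only.

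In this paper we prove both results of~\cite{NDKL} by looking only at which positions each receiver reads. The one fact about codes that we need is the acyclic subgraph bound of Bar-Yossef, Birk, Jayram and Kol~\cite{BBJK}, applied to the symbols read by a set of receivers (Section~\ref{sec:structure}). Summing it over the $N$ ways of leaving out a receiver gives the converse for cycles (Section~\ref{sec:cycles}). Applying it to a minimal set of receivers that outnumber the symbols they read gives the scalar converse (Section~\ref{sec:scalar}).

The codes that we use are those of~\cite{NDKL}, up to signs. Our contribution is the simplification of the converses, and Remarks~\ref{rem:cycle} and~\ref{rem:scalar} say which steps are inherited and which are removed. Linearity is never used in these converses. As far as we know, the full trade-off among non-linear codes had not been determined for cycles of length $N\geq 4$.

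\noindent
\emph{Notation:} We write $[N]=\{1,\dots,N\}$, and $\Fb_q$ is the field with $q$ elements. The restriction of a vector $\pmb{c}$ to a set $R$ of positions is $\pmb{c}_R$. The subgraph of $G$ induced by a vertex set $S$ is $G_S$.

\section{System Model \& Preliminaries} \label{sec:model}

Fix a finite alphabet $\Ac$ with $|\Ac|\geq 2$. An encoder maps messages $\pmb{x}_1,\dots,\pmb{x}_N\in\Ac^M$ to a codeword $\pmb{c}\in\Ac^\ell$. Receiver $\rx_i$ wants $\pmb{x}_i$ and knows $\pmb{x}_j$ for $j\in K_i$, where $K_i\subseteq[N]\setminus\{i\}$. The side information graph $G$ on $[N]$ has an edge $(i,j)$ whenever $j\in K_i$.

An \emph{index code} is an encoder together with fixed query sets $R_1,\dots,R_N\subseteq[\ell]$ such that, for each $i$ and all values of the messages, $\pmb{c}_{R_i}$ and $(\pmb{x}_j, j\in K_i)$ determine $\pmb{x}_i$. Its rate, locality and average locality are
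\begin{equation*}
\beta=\frac{\ell}{M},\quad r=\max_{i}\frac{|R_i|}{M},\quad \ravg=\frac{1}{MN}\sum_{i}|R_i|.
\end{equation*}
The code is \emph{scalar} if $M=1$, and \emph{linear} if $\Ac=\Fb_q$ and the encoder is linear. Let $\beta^*_G(r)$ be the infimum of the rates of codes over $\Ac$ with locality at most $r$, all message lengths being allowed. Let $\beta^*_{G,q}(r)$ be the same infimum for linear codes over $\Fb_q$. The min-rank $\minrank(G)$ is the least length of a scalar linear code over $\Fb_q$; we will not need its description by matrices~\cite{BBJK}.

In constructions we give $\Ac$ the structure of an abelian group. When $\Ac=\Fb_q$ we use the field addition, which makes all our codes linear.

\begin{example}[\emph{The cycle code of {\cite[Example~1]{NDKL}}}] \label{ex:cycle}
Let $G$ be the directed $N$-cycle, $N\geq2$, so that $K_i=\{i+1\}$ with indices modulo $N$. Let $M=1$. Choose a \emph{pivot} $p\in[N]$ and set $y_j=x_j-x_p$. Since $y_p=0$, we send only the $N-1$ symbols $y_j$ with $j\neq p$. Receiver $\rx_i$ computes
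\begin{equation*}
x_i=x_{i+1}+y_i-y_{i+1}.
\end{equation*}
Thus $\rx_{p-1}$ and $\rx_p$ read one symbol each, and every other receiver reads two.
\end{example}

\section{Structure of the Query Sets} \label{sec:structure}

For $S\subseteq[N]$, let $R(S)=\bigcup_{i\in S}R_i$ be the set of positions read by the receivers in $S$. We use the acyclic subgraph bound~\cite{BBJK} in the following form. For scalar linear codes it is contained in~\cite[Lemma~3]{NDKL}.

\begin{lemma} \label{lem:acyclic}
If $G_S$ has no directed cycle, then every index code for $G$ satisfies $|R(S)|\geq M|S|$.
\end{lemma}
\begin{proof}
Fix the messages outside $S$. Since $G_S$ is acyclic, we can order $S$ so that each $i$ comes after all of $K_i\cap S$. Running the decoders in this order recovers all the messages in $S$ from $\pmb{c}_{R(S)}$. Hence $|\Ac|^{|R(S)|}\geq|\Ac|^{M|S|}$.
\end{proof}

In particular, $S=\{i\}$ gives $|R_i|\geq M$, so $r\geq\ravg\geq 1$.

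\section{Vector Coding for Directed Cycles} \label{sec:cycles}

Throughout this section $G$ is the directed $N$-cycle with $N\geq3$.

\begin{theorem} \label{thm:cycle}
For the directed $N$-cycle with $N\geq 3$, every alphabet $\Ac$, every field $\Fb_q$ and every $r\geq 1$,
\begin{equation} \label{eq:tradeoff}
\beta^*_G(r)=\beta^*_{G,q}(r)=\max\left\{N-1,\frac{N(N-1-r)}{N-2}\right\}.
\end{equation}
\end{theorem}

The next two subsections prove the theorem, and the third treats a fixed message length.

\subsection{Converse} \label{sec:converse}

Take any code with locality at most $r$. Deleting a vertex from the cycle leaves a path, so Lemma~\ref{lem:acyclic} gives
\begin{equation} \label{eq:leave_one}
|R([N]\setminus\{i\})|\geq (N-1)M \quad\text{for all } i\in[N].
\end{equation}
In particular $\beta\geq N-1$. Now add these $N$ inequalities. A position read by $d$ receivers is counted $0$ times on the left if $d=0$, $N-1$ times if $d=1$, and $N$ times if $d\geq 2$. In each case it is counted at most $N-2+d$ times. Hence
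\begin{equation} \label{eq:count}
(N-2)\ell+\sum_{i}|R_i|\geq N(N-1)M.
\end{equation}
Since $\sum_i|R_i|\leq NMr$, we get $\beta\geq N(N-1-r)/(N-2)$.

\subsection{Achievability} \label{sec:achievability}

Let $0\leq t\leq M$ be an integer. Encode the first $t$ coordinates of the messages separately by Example~\ref{ex:cycle}, with pivots $2,4,\dots,2t$ modulo $N$, and send the other $M-t$ coordinates uncoded. In each coded coordinate two receivers read one symbol instead of two. These receivers are, in turn, $1,2,\dots,2t$ modulo $N$, a list in which every receiver occurs at least $\lfloor 2t/N\rfloor$ times. Therefore
\begin{equation} \label{eq:code}
\ell=NM-t,\qquad \max_i|R_i|\leq M+t-\lfloor 2t/N\rfloor.
\end{equation}
Any rational $\lambda\in[0,1]$ can be written as $t/M$ with $N$ dividing $t$. The code then has rate $N-\lambda$ and locality at most $1+\lambda(N-2)/N$. So rate $N-\lambda$ is achievable with locality at most $r$ for every rational $\lambda$ with
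\begin{equation*}
0\leq\lambda\leq\min\left\{1,\frac{N(r-1)}{N-2}\right\}.
\end{equation*}
The infimum of these rates is the right side of~\eqref{eq:tradeoff}. The codes are linear when $\Ac=\Fb_q$, so Theorem~\ref{thm:cycle} is proved. \hfill$\square$

\begin{remark} \label{rem:cycle}
Separating the symbols read once from those read at least twice is the idea of~\cite[Lemma~1]{NDKL}. If every symbol is read, and $s_i$ symbols are read by $\rx_i$ alone, then~\eqref{eq:leave_one} says that $\ell\geq(N-1)M+s_i$. Most of the converse in~\cite{NDKL} is spent on reaching this inequality. The encoder is rebuilt so that those $s_i$ symbols depend only on $\pmb{x}_i$~\cite[Thm.~2 and Appendix]{NDKL}, dependent queries are removed, and a linear decoding criterion~\cite[Thm.~1]{NDKL} supplies a block matrix whose rank is computed. We simply discard the $s_i$ symbols, since the other $N-1$ receivers decode without them. None of these steps is then needed.
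\end{remark}

\subsection{Locality at a fixed message length} \label{sec:length}

The bounds~\eqref{eq:count} and~\eqref{eq:code} already match at every message length.

\begin{corollary} \label{cor:length}
For the directed $N$-cycle with $N\geq 3$, and integers $M\geq1$ and $0\leq t\leq M$, the least locality of a code with message length $M$ and codelength $NM-t$ is
\begin{equation*}
\frac{M+t-\lfloor 2t/N\rfloor}{M}.
\end{equation*}
Over $\Fb_q$ it is attained by a linear code.
\end{corollary}
\begin{proof}
With $\ell=NM-t$, inequality~\eqref{eq:count} becomes $\sum_i|R_i|\geq NM+(N-2)t$. So one of the integers $|R_i|$ is at least $\lceil M+t-2t/N\rceil=M+t-\lfloor 2t/N\rfloor$. The code in~\eqref{eq:code} meets this bound.
\end{proof}

At rate $N-1$ we have $t=M$, and the least locality is $2-\lfloor 2M/N\rfloor/M$. This equals $2$ for $M<N/2$, and $2-1/M$ for $N/2\leq M<N$. It equals $2(N-1)/N$ exactly when $N$ divides $2M$. These are the values found case by case in~\cite[Sec.~IV-C]{NDKL}.

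\section{Scalar Coding with Length $N-1$} \label{sec:scalar}

Now let $M=1$. If $\minrank(G)=N-1$, then no scalar linear code is shorter than $N-1$, and $G$ has a directed cycle by Lemma~\ref{lem:acyclic}. Uncoded transmission gives $r=\ravg=1$ at length $N$. If $G$ has a $2$-cycle, then using Example~\ref{ex:cycle} on it and sending the other messages uncoded gives $r=\ravg=1$ at length $N-1$. The remaining case is~\cite[Thm.~3]{NDKL}. We prove it without assuming linearity or any value of the min-rank.

\begin{theorem} \label{thm:scalar}
Suppose that $G$ has a directed cycle and that its shortest one has length $N_c\geq 3$. Among scalar index codes of length $N-1$ for $G$, the least locality and the least average locality are
\begin{equation*}
r=2\quad\text{and}\quad\ravg=\frac{N+N_c-2}{N}.
\end{equation*}
A single code attains both, and it is linear when $\Ac=\Fb_q$.
\end{theorem}
\begin{proof}
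\emph{Converse:} Since $|R([N])|\leq N-1$, there is an inclusion-minimal set $S$ with $|R(S)|<|S|$. By Lemma~\ref{lem:acyclic}, $G_S$ has a cycle, so $|S|\geq N_c$. By minimality, every $i\in S$ satisfies
\begin{equation*}
|S|-1\leq|R(S\setminus\{i\})|\leq|R(S)|\leq|S|-1.
\end{equation*}
Thus $R(S)$ has $|S|-1$ positions, and none is lost when one receiver is removed from $S$. Each of them is therefore read by at least two receivers in $S$. Every receiver outside $S$ reads at least one symbol, so
\begin{equation} \label{eq:scalar}
\sum_i|R_i|\geq 2(|S|-1)+N-|S|\geq N+N_c-2.
\end{equation}
This is the bound on $\ravg$. The total exceeds $N$, so some receiver reads at least two symbols, and $r\geq 2$.

\emph{Achievability:} Use Example~\ref{ex:cycle} on a shortest cycle and send the other messages uncoded. The length is $N-1$, no receiver reads more than two symbols, and the total number of queries is $(2N_c-2)+(N-N_c)=N+N_c-2$.
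\end{proof}

\begin{remark} \label{rem:scalar}
The final count~\eqref{eq:scalar} is the one in~\cite{NDKL}. There $S$ is the support of a null vector of a fitting matrix, and its properties come from Lemmas~2, 3, 5 and~6 and Corollary~1 of that paper. We instead take a minimal set violating Hall's condition, a standard device in matching theory. The underlying fact about set systems is also known. Paterson, Stinson and Wei~\cite{PSW} showed that if $m+1$ subsets of $[m]$ are such that any $j\leq k$ of them cover at least $j$ points, where $1\leq k\leq m$, then their least possible total size is $m+k$. Such systems are called combinatorial batch codes. Lemma~\ref{lem:acyclic} shows that the query sets form one with $m=N-1$ and $k=N_c-1$, and the argument above reproves the lower bound of~\cite{PSW} for them.
\end{remark}

\end{document}
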